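# Detailed Balance for GFlowNets by Path Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) can be trained one transition at a time because of a theorem of Bengio et al. (2023): a state function and two policies that satisfy detailed balance come from exactly one Markovian flow. In this paper, we give a short, self-contained proof of the full theorem. We treat states, edges and trajectories as paths of different lengths, and observe that a function on paths is a flow exactly when it is additive under extension by one state at either end. Detailed balance supplies this additivity directly. The proof uses one longest-counterexample step, no Markov chain theory and no positivity assumption. The flow matching theorem, the parametrizations of Markovian flows and the sampling guarantee follow as corollaries.

## 1 Introduction

GFlowNets were proposed by Bengio et al. (2021) and given a general theory in *GFlowNet Foundations* (Bengio et al., 2023), called *Foundations* below. We reprove the central result of that theory from the definitions. Numbered results of *Foundations* refer to its journal version.

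### 1.1 What does detailed balance guarantee?

A GFlowNet builds an object by walking through a directed acyclic graph from a source to a sink. A *flow* gives a weight to each such walk. There are usually too many walks to list, so a learner keeps only local quantities: a number $\hat F(s)$ for each state, a distribution $\hat P_F$ over the children of each state, and a distribution $\hat P_B$ over its parents.

Proposition 21 of *Foundations* says that these quantities come from a flow if and only if

$$\hat F(s)\hat P_F(s'\mid s)=\hat F(s')\hat P_B(s\mid s')$$

on every edge. It adds that exactly one such flow is Markovian, and that the two distributions are then normalizations of a common edge function. *Foundations* labels no result as a theorem. We regard this proposition as its main one, because it justifies the training objective that the paper introduces.

### 1.2 Contributions of this paper

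The contribution is a proof, consisting of Lemma 4 and the argument for Prop. 7. The original proof rests on six earlier results of *Foundations* (its Lemma 5 and Props. 8, 10, 16, 18 and 19). We assume none of them.

The simplification comes from proving a stronger statement. The theorem concerns the flow through states, through edges and through initial segments of trajectories, and earlier arguments compute these one after another. We write down the flow through *every* path and verify that formula once. The three computations become special cases.

We then recover Props. 16, 18, 19 and 23 and Cor. 17 of *Foundations* as consequences.

### 1.3 The ingredients in other works

The product that we attach to a path is one side of the subtrajectory balance identity (Whitammer et al., 2022; Madan et al., 2023). Describing a measure by path weights that are additive at both ends is the idea of Kolmogorov consistency, which is standard in symbolic dynamics (see Bédaride et al., 2015). Lemma 4 is a finite, acyclic analogue. We claim only the use of these two ideas to prove the theorem in one step. Sec. 4 compares the result with earlier proofs.

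## 2 Flows on Paths and Markovian Flows

### 2.1 Graphs, paths and policies

**Definition 1.** A **pointed DAG** is a finite directed acyclic graph $G=(\mathcal S,\mathbb A)$ with distinct states $s_0$ and $s_f$, such that every state can be reached from $s_0$ and can reach $s_f$. We write $Par(s)$ and $Child(s)$ for the parents and children of $s$.

A **path** of length $k\ge0$ is a sequence $\gamma=(x_0,\dots,x_k)$ in which each $x_{i-1}\to x_i$ is an edge. It is a **prefix** if $x_0=s_0$, and a **complete trajectory** if also $x_k=s_f$. The set of complete trajectories is $\mathcal T$. We write $\gamma t$ for $\gamma$ followed by a child $t$ of $x_k$, and $r\gamma$ for $\gamma$ preceded by a parent $r$ of $x_0$.

Note that states are the paths of length $0$ and edges are the paths of length $1$. We fix $G$ from now on. It has finitely many paths, since no path repeats a state.

**Definition 2.** A **forward policy** $\hat P_F$ gives a probability distribution $\hat P_F(\cdot\mid s)$ on $Child(s)$ for each $s\ne s_f$. A **backward policy** $\hat P_B$ gives a probability distribution $\hat P_B(\cdot\mid s)$ on $Par(s)$ for each $s\ne s_0$.

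### 2.2 Paths and Flows

**Definition 3.** A **flow** is a function $F:\mathcal T\to[0,\infty)$. The **flow through a path** $\gamma$ is

$$F(\gamma):=\sum_{\tau\in\mathcal T:\ \gamma\subseteq\tau}F(\tau),$$

where $\gamma\subseteq\tau$ means that $\gamma$ occurs in $\tau$ as a block of consecutive states.

A complete trajectory occurs in no other, so the two uses of $F$ agree on $\mathcal T$. Lengths $0$ and $1$ give the usual state flows $F(s)$ and edge flows $F(s\to s')$. Every complete trajectory contains $s_0$ and $s_f$, so the **total flow** $Z:=\sum_{\tau\in\mathcal T}F(\tau)$ equals both $F(s_0)$ and $F(s_f)$.

The following lemma tells us how to recognize a flow.

**Lemma 4.** *Let $W$ be a non-negative function on paths. There is a flow $F$ with $F(\gamma)=W(\gamma)$ for all paths $\gamma$ if and only if every path $\gamma=(x_0,\dots,x_k)$ satisfies*

$$W(\gamma)=\sum_{t\in Child(x_k)}W(\gamma t)\quad\text{if }x_k\ne s_f,\qquad\quad W(\gamma)=\sum_{r\in Par(x_0)}W(r\gamma)\quad\text{if }x_0\ne s_0.\tag{1}$$

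**Proof.** Every flow satisfies Eq. (1). Indeed, a complete trajectory contains $\gamma$ at most once, and the two sums group the trajectories containing $\gamma$ by the state just after it and by the state just before it.

Conversely, let $W$ satisfy Eq. (1), and define the flow $F$ by $F(\tau):=W(\tau)$ for $\tau\in\mathcal T$. Suppose that $F$ and $W$ differ on some path, and take a longest such path $\gamma$. It is not a complete trajectory, so one of the two identities in Eq. (1) applies to it, for both $F$ and $W$. The right-hand sides involve only longer paths, so they are equal. Hence $F(\gamma)=W(\gamma)$, a contradiction. ∎

### 2.3 Transition Probabilities and Markovian Flows

The next two definitions are those of *Foundations*, in our notation.

**Definition 5.** The forward and backward **transition probabilities** of a flow $F$ are

$$P_F(s'\mid s):=\frac{F(s\to s')}{F(s)},\qquad P_B(s\mid s'):=\frac{F(s\to s')}{F(s')}.$$

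The flow is **Markovian** if $F(\pi t)/F(\pi)=P_F(t\mid s)$ for every edge $s\to t$ and every prefix $\pi$ ending at $s$.

**Definition 6.** Policies $\hat P_F$ and $\hat P_B$ are **compatible** through a function $E:\mathbb A\to[0,\infty)$ if, on every edge,

$$\hat P_F(s'\mid s)=\frac{E(s\to s')}{\sum_{t\in Child(s)}E(s\to t)},\qquad \hat P_B(s\mid s')=\frac{E(s\to s')}{\sum_{r\in Par(s')}E(r\to s')}.$$

Flows may vanish, so these ratios can be $0/0$, a case that *Foundations* leaves implicit. As usual for conditional probabilities, we require an equation involving one of them wherever the ratio is defined. Each numerator vanishes when its denominator does, so this amounts to clearing the denominator.

We say that $F$ **corresponds to** $(\hat F,\hat P_F,\hat P_B)$ if it has state flows $\hat F$ and transition probabilities $\hat P_F$ and $\hat P_B$. Written out, this means that for all states and edges

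$$F(s)=\hat F(s),\qquad F(s\to s')=\hat F(s)\hat P_F(s'\mid s)=\hat F(s')\hat P_B(s\mid s').\tag{2}$$

Similarly, a flow with forward transition probabilities $\hat P_F$ is Markovian exactly when

$$F(\pi t)=F(\pi)\,\hat P_F(t\mid s)\tag{3}$$

for every edge $s\to t$ and every prefix $\pi$ ending at $s$. If $F(\pi)>0$, then $F(s)>0$ and this is Def. 5. If $F(\pi)=0$, both sides vanish.

### 2.4 Detailed Balance Conditions

We can now prove the main result.

**Proposition 7** (*Foundations*, Prop. 21)**.** *Let $\hat F:\mathcal S\to[0,\infty)$, let $\hat P_F$ be a forward policy, and let $\hat P_B$ be a backward policy. Some flow corresponds to $(\hat F,\hat P_F,\hat P_B)$ if and only if*

$$\hat F(s)\hat P_F(s'\mid s)=\hat F(s')\hat P_B(s\mid s')\qquad\text{for all }s\to s'\in\mathbb A.\tag{4}$$

*In that case exactly one corresponding flow $F$ is Markovian, and $\hat P_F$ and $\hat P_B$ are compatible through its edge flows. In addition, for every path $\gamma=(x_0,\dots,x_k)$,*

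$$F(\gamma)=\hat F(x_0)\prod_{i=1}^{k}\hat P_F(x_i\mid x_{i-1}).\tag{5}$$

**Proof.** Eq. (4) is necessary because it is part of Eq. (2).

Assume Eq. (4), and let $W(\gamma)$ be the right-hand side of Eq. (5). Then

$$W(\gamma t)=W(\gamma)\,\hat P_F(t\mid x_k),\qquad W(r\gamma)=W(\gamma)\,\hat P_B(r\mid x_0).\tag{6}$$

The first identity holds by the definition of $W$. The second holds because $W(r\gamma)$ begins with the factors $\hat F(r)\hat P_F(x_0\mid r)$, whose product is $\hat F(x_0)\hat P_B(r\mid x_0)$.

Summing Eq. (6) over $t$ and over $r$ gives Eq. (1). By Lemma 4, there is a flow $F$ equal to $W$ on all paths. For lengths $0$ and $1$, this equality and Eq. (4) give Eq. (2), so $F$ corresponds to the triple. For prefixes, the first identity in Eq. (6) is Eq. (3), so $F$ is Markovian.

Any corresponding Markovian flow has the value $\hat F(s_0)$ at $s_0$ and obeys Eq. (3) at each step of a complete trajectory $\tau$. Its value at $\tau$ is therefore $W(\tau)$, which proves uniqueness.

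Finally, take $E$ in Def. 6 to be the edge flow of $F$. By Eq. (1), the denominators are $F(s)$ and $F(s')$, so compatibility follows from Eq. (2). ∎

This completes the proof of the main result. The rest of this section and the next draw consequences from it.

Note that repeated use of the second identity in Eq. (6) gives the backward form

$$F(\gamma)=\hat F(x_k)\prod_{i=1}^{k}\hat P_B(x_{i-1}\mid x_i).\tag{7}$$

Note also that the transition probabilities of any flow are policies by Eq. (1), once we fill in arbitrary distributions at states of zero flow. Every flow corresponds to its own state flows and these policies. By uniqueness, Eqs. (5) and (7) thus hold for *every* Markovian flow, however the distributions are filled in.

### 2.5 Flow Matching and Parametrizations

**Corollary 8** (*Foundations*, Props. 19 and 23)**.** *A non-negative function $\hat F$ on states and edges agrees with some flow if and only if*

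$$\hat F(s)=\sum_{t\in Child(s)}\hat F(s\to t)\quad(s\ne s_f),\qquad \hat F(s)=\sum_{r\in Par(s)}\hat F(r\to s)\quad(s\ne s_0).\tag{8}$$

*In that case exactly one such flow $F$ is Markovian. On a complete trajectory $\tau=(x_0,\dots,x_k)$, it is zero if some $\hat F(x_i)$ is zero, and otherwise*

$$F(\tau)=\frac{\prod_{i=1}^{k}\hat F(x_{i-1}\to x_i)}{\prod_{i=1}^{k-1}\hat F(x_i)}.$$

*In particular, every flow has the same edge flows as exactly one Markovian flow.*

**Proof.** Necessity is Eq. (1) for paths of length $0$. Given Eq. (8), define the policies

$$\hat P_F(s'\mid s):=\frac{\hat F(s\to s')}{\hat F(s)},\qquad \hat P_B(s\mid s'):=\frac{\hat F(s\to s')}{\hat F(s')},$$

using the uniform distribution wherever the denominator is zero. The numerators vanish there too, so both sides of Eq. (4) always equal $\hat F(s\to s')$. By Eq. (2), a flow corresponds to this triple exactly when it agrees with $\hat F$ on states and edges. Prop. 7 gives existence and uniqueness. The formula follows from Eq. (5) and from $F(\tau)\le F(x_i)$.

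For the last claim, apply this to the state and edge flows of the given flow, noting that edge flows determine state flows by Eq. (1). ∎

**Corollary 9** (*Foundations*, Prop. 18)**.** *Each of the following sets of data is realized by exactly one Markovian flow:*

1. *a total flow $Z\ge0$ and a forward policy $\hat P_F$;*
2. *a total flow $Z\ge0$ and a backward policy $\hat P_B$;*
3. *terminating flows $F(s\to s_f)=R(s)\ge0$ for $s\in Par(s_f)$, and distributions $\hat P_B(\cdot\mid s')$ on $Par(s')$ for $s'\notin\{s_0,s_f\}$.*

**Proof.** In case 1, set $\hat F(s_0):=Z$. Visiting parents before children, set $\hat F(s\to s'):=\hat F(s)\hat P_F(s'\mid s)$, and let $\hat F(s')$ be the sum of these values over the edges entering $s'$. Eq. (8) holds, so Cor. 8 gives a Markovian flow with the required data. Eq. (5) shows that it is the only one.

In case 2, set $\hat F(s_f):=Z$. Visiting children before parents, set $\hat F(s\to s'):=\hat F(s')\hat P_B(s\mid s')$, and let $\hat F(s)$ be the sum over the edges leaving $s$. Existence again follows from Cor. 8, and uniqueness from Eq. (7).

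In case 3, the total flow must be $Z=\sum_sR(s)$. If $Z=0$, the zero flow is the only solution. Otherwise, prescribing $R$ is the same as prescribing $Z$ and $\hat P_B(s\mid s_f)=R(s)/Z$, which is case 2. ∎

**Corollary 10** (*Foundations*, Prop. 16)**.** *For a flow $F$ with total flow $Z>0$, the following are equivalent:*

1. *$F$ is Markovian;*
2. *some forward policy satisfies $F(\tau)/Z=\prod_{i}\hat P_F(x_i\mid x_{i-1})$ for all $\tau=(x_0,\dots,x_k)\in\mathcal T$;*
3. *some backward policy satisfies $F(\tau)/Z=\prod_{i}\hat P_B(x_{i-1}\mid x_i)$ for all such $\tau$.*

*Any such policy equals $P_F$, respectively $P_B$, at every state of positive flow.*

**Proof.** Statement 1 implies the other two by Eqs. (5) and (7). If statement 2 or 3 holds, the same equations show that $F$ is the flow that Cor. 9 associates with $Z$ and the given policy. That flow is Markovian and has the policy as its transition probabilities. ∎

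## 3 GFlowNets: Sampling from a Reward

A GFlowNet samples by starting at $s_0$, following $\hat P_F$ until it reaches $s_f$, and returning the state visited just before $s_f$. Let $R:Par(s_f)\to[0,\infty)$ be a reward with $Z:=\sum_sR(s)>0$. The detailed balance loss of *Foundations* vanishes exactly when

$$\hat F(s)\hat P_F(s'\mid s)=\begin{cases}\hat F(s')\hat P_B(s\mid s')&\text{if }s'\ne s_f,\\ R(s)&\text{if }s'=s_f\end{cases}\tag{9}$$

on every edge. The quantities $\hat F(s_f)$ and $\hat P_B(\cdot\mid s_f)$ do not appear in this condition.

**Corollary 11** (*Foundations*, Cor. 17 and Sec. 3.2)**.** *If $F$ is a nonzero Markovian flow with forward transition probabilities $\hat P_F$, the sampler returns $s$ with probability $F(s\to s_f)/F(s_0)$. In particular, if Eq. (9) holds, then $\hat F(s_0)=Z$ and the sampler returns $s$ with probability $R(s)/Z$.*

**Proof.** By Eq. (5), the sampler follows $\tau\in\mathcal T$ with probability $F(\tau)/F(s_0)$. Summing over the trajectories that contain $s\to s_f$ gives the first claim.

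For the second, set $\hat F(s_f):=Z$ and $\hat P_B(s\mid s_f):=R(s)/Z$, which turns Eq. (9) into Eq. (4). The flow given by Prop. 7 has $F(s\to s_f)=R(s)$ and $\hat F(s_0)=F(s_0)=F(s_f)=Z$. ∎

The free energy identity of *Foundations* (its Sec. 4.3) also follows. For $s\ne s_f$, the states reachable from $s$ form a pointed DAG with source $s$. By case 3 of Cor. 9, this DAG carries a flow $F_s$ with terminating flows $R$. For any such flow, $F_s(s)=F_s(s_f)$ is the sum of the rewards reachable from $s$.

## 4 Related Work

### 4.1 Contrast with the Original Proof

*Foundations* first shows, by two inductions, that products of forward probabilities and products of backward probabilities are normalized. It then cuts trajectories into pieces and factors the resulting sums, separately for states, edges and prefixes. This yields the characterization of Markovian flows, then their parametrizations, then flow matching, and finally detailed balance. Deleu (2025) gives a later exposition of the theory.

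Our proof needs neither normalization statement and factors no sum over trajectories. After Lemma 4, the only sums are over the children or the parents of one state. The construction also involves no division, so it applies unchanged when some flows are zero.

### 4.2 Contrast with Short Proofs of the Sampling Guarantee

The shortest earlier arguments that we know are the following two.

- Bengio et al. (2021, Prop. 2) show by induction over states that, for positive matched flows, the sampler visits $s$ with probability $\hat F(s)/\hat F(s_0)$. Turning an acyclic flow into a random path in this way is classical (Lyons and Peres, 2016, Ch. 3).
- Whitammer et al. (2022) sum the trajectory balance identity, which follows from detailed balance by telescoping, over the trajectories ending at a given state. They use the normalization of backward products, and cite *Foundations* for the existence and uniqueness of the Markovian flow.

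For the sampling guarantee alone, these arguments are already brief and we claim no improvement. Either can be completed to a proof of the full theorem, which then has three stages:

1. Show that forward products are normalized, in order to compute the flow through a prefix. This is an induction, whether written out or taken from the construction of a Markov chain.
2. Compute the state flows by a second induction, either over states or to normalize backward products.
3. Sum over prefixes to obtain the edge flows.

Lemma 4 replaces all three stages with a single induction, which does not mention policies or products. It can do so because paths may grow at either end, so every path can be extended to a complete trajectory, where the claim holds by definition.

### 4.3 Contrast with Markov Chain and Extension Methods

Deleu and Bengio (2023) merge $s_f$ with $s_0$ and derive the sampling guarantee from the uniqueness of the invariant measure of a recurrent chain. Morozov et al. (2025) use absorbing chains and expected visit counts, assuming strictly positive flows and policies. Lahlou et al. (2023) work with kernels on measurable spaces. These treatments reach graphs with cycles or continuous state spaces, which ours does not, and they need more machinery to do so.

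Outside the GFlowNet literature, identities like Eq. (1) are known as Kirchhoff rules. Bédaride et al. (2015, Sec. 7) use them to describe invariant measures on bi-infinite paths in a graph. Eq. (6) is the counterpart of the familiar relation between a stationary Markov chain and its time reversal (Kelly, 1979, Ch. 1). We use no theorem from these sources. In a finite DAG every path stops growing, so no measure extension theorem is needed.

## 5 Conclusions and Open Questions

Under detailed balance, extending a path at either end multiplies its weight by a probability. The weights are therefore additive at both ends, and any non-negative function with this property is a flow. The state flows, the transition probabilities and the Markov property can then be read from one formula.

Acyclicity is essential to Lemma 4. If the graph had a simple cycle avoiding $s_0$ and $s_f$, we could give weight $1$ to the paths that run along it and weight $0$ to all others. This function satisfies Eq. (1) but vanishes on every complete trajectory, so it comes from no flow. We leave open whether an equally short argument covers graphs with cycles once such circulations are accounted for.
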